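# EP theorems without a handicap bound for general LCPs under rank-one perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Illés, Nagy and Terlaky either solve a general Linear Complementarity Problem (LCP) or certify that its matrix is not $\mathcal P_*(\tilde\kappa)$, in time that grows with $\tilde\kappa$. We remove $\tilde\kappa$ for most members of every family $\bar M+\mathbf e\mathbf b^T$ with entries in $[-1,1]$. For any right-hand side in $[-1,1]^n$, an interior point algorithm finds an $\varepsilon$-solution or a negative principal minor in $O(n^3/(\varepsilon\eta^2))$ iterations, unless $\mathbf b$ lies in a single slab of half-width $\eta$. If $\mathbf b$ has independent coordinates with bounded densities and the right-hand side carries Gaussian noise, a pivot algorithm finds an exact solution or a certificate of non-sufficiency with high probability, in polynomially many real arithmetic operations. These results cover families in which every member has exponentially large handicap under every row scaling.

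*Key words:* linear complementarity problem, sufficient matrix, handicap, EP theorem, interior point method, smoothed analysis.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the *Linear Complementarity Problem* asks for vectors with

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge \mathbf 0. \tag{1}$$

For an *$\varepsilon$-solution*, the condition $\mathbf x\mathbf s=\mathbf 0$ is relaxed to $\mathbf x^T\mathbf s\le\varepsilon$.

The problem is NP-hard. For general matrices, Illés, Nagy and Terlaky [7] therefore proved a theorem in EP (existentially polynomial-time) form. Their Interior Point Methods (IPMs) return either an $\varepsilon$-solution or a certificate that the handicap of $M$ exceeds a prescribed $\tilde\kappa$. Their iteration bound is linear in the handicap. For sufficient matrices, Ma, Végh and Vladu [10] reduced this dependence to a square root, and E.-Nagy and Végh [4] replaced the handicap by its best value under row scalings.

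Both parameters can be exponential in the input size [3, 4]. So with a polynomial $\tilde\kappa$, the second answer may be returned even for a $\mathcal P$-matrix, whose LCP always has a solution. One would rather have a certificate that $M$ is not sufficient at all. In the worst case this would settle the complexity of the $\mathcal P$-matrix LCP [11].

We obtain this stronger alternative for most members of every family

$$M=\bar M+\mathbf e\mathbf b^T,\qquad \mathbf b\in\mathbb R^n,\qquad |m_{ij}|\le 1\ \text{ for all } i,j. \tag{2}$$

Here $\bar M$ is arbitrary and unknown to the algorithms. All differences between rows remain worst-case data, and only $n$ numbers vary. The results are as follows.

* For every $\mathbf q\in[-1,1]^n$, an IPM finds an $\varepsilon$-solution or a negative principal minor in $O(n^3/(\varepsilon\eta^2))$ iterations, for all $\mathbf b$ outside one slab of half-width $\eta$ (Theorem 9). This statement is deterministic, and it needs neither $\tilde\kappa$ nor a feasible starting point.
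* There is a fixed list of $m$ vectors $\mathbf b$ such that, for every suitably normalized instance, fewer than $4n$ of the $m$ perturbed problems remain undecided. The time is polynomial in $n$, $m$, $1/\varepsilon$ and the inverse size of the perturbation (Corollary 11).
* Suppose that the $b_j$ are independent with densities at most $\phi$, and that a right-hand side in $[-1,1]^n$ receives independent Gaussian noise of standard deviation $\sigma\le1$. Then with probability $1-p$ we find an *exact* solution or a certificate of non-sufficiency, in time polynomial in $n,\phi,1/\sigma,1/p$ (Theorem 14).

These results do not come from the perturbation reducing the handicap. Proposition 16 gives families of $\mathcal P$-matrices on which the bounds of [4, 7, 10] are exponential for every $\mathbf b\in[0,1/2]^n$.

We do not improve the worst-case dependence on the handicap for each individual matrix. The first algorithm is polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$. Running times count real arithmetic operations. The probabilistic results are polynomial tail bounds, as in Beier and Vöcking [1], and not bounds on the expected time.

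Smoothed analysis is due to Spielman and Teng [14], and the use of bounded densities one variable at a time follows [1]. Average-case bounds for Lemke's algorithm under sign-invariant distributions go back to work such as Todd's [15]. Our homotopy is Lemke's [9]. The monotonicity of its parameter for $\mathcal P$-matrices is classical and serves as a potential in [5]. Short steps without centering were analyzed for linear programming in [12]. The observation we add is that $\mathbf b$ changes the parameter along the path but not the path itself, and that a long path can be monotone only for a thin set of $\mathbf b$.

Section 2 contains the definitions and three lemmas. Section 3 recalls earlier bounds and Lemke's path. Section 4 presents the two algorithms. The Appendix constructs the list and the examples.

**Notation:** We assume $n\ge2$. Products and quotients of vectors are taken coordinatewise, and $X=\operatorname{diag}(\mathbf x)$. The all-one vector is $\mathbf e$, and the unit vectors are $\mathbf e_i$. For an index set $\mathcal B$, $M_{\mathcal B}$ is the corresponding principal submatrix.

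## 2. Matrix classes and the Newton step

**Definition 1** ([8]) A matrix $M$ is a $\mathcal P_*(\kappa)$-matrix, $\kappa\ge0$, if for all $\mathbf y\in\mathbb R^n$

$$(1+4\kappa)\sum_{y_i(M\mathbf y)_i>0}y_i(M\mathbf y)_i+\sum_{y_i(M\mathbf y)_i<0}y_i(M\mathbf y)_i\ge0 .$$

The least such $\kappa$ is the *handicap* of $M$.

The matrices of finite handicap are exactly the *sufficient* matrices [16]. They include the $\mathcal P$-matrices, whose principal minors are all positive, and they have no negative principal minor [8]. Hence each of the following is a *certificate of non-sufficiency*:

* a set $\mathcal B$ with $\det M_{\mathcal B}<0$;
* a vector $\mathbf y$ with $\mathbf y(M\mathbf y)\le\mathbf 0$ and $\mathbf y(M\mathbf y)\ne\mathbf 0$.

Both algorithms work with points satisfying $\mathbf s=M\mathbf x+\mathbf q+t\mathbf e$ and drive $t$ to zero. For $\mathbf x,\mathbf s>\mathbf 0$ we use the Newton system

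$$-M\Delta\mathbf x+\Delta\mathbf s=-\mathbf e,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf 0. \tag{3}$$

Eliminating $\Delta\mathbf s$ gives $(S+XM)\Delta\mathbf x=\mathbf x$.

**Lemma 2** *If $\mathbf x,\mathbf s>\mathbf 0$ and $\det(S+XM)\le0$, then a negative principal minor of $M$ can be found in $O(n^4)$ operations.*

**Proof:** Row $i$ of $S+XM$ is a positive combination of $\mathbf e_i^T$ and row $i$ of $M$. For $i=1,\dots,n$, replace it by whichever of these two rows gives the smaller determinant, taking $\mathbf e_i^T$ in a tie. By linearity in row $i$, a negative determinant stays negative. A zero determinant either becomes negative, or stays zero with $\mathbf e_i^T$ chosen. The final determinant is a principal minor of $M$. It is not zero, because otherwise the final matrix would be the identity. ∎

**Lemma 3** *Let $\det(S+XM)>0$, let $(\Delta\mathbf x,\Delta\mathbf s)$ solve (3), and put $M'=M+\mathbf e\mathbf c^T$ and $\gamma=1+\mathbf c^T\Delta\mathbf x$. Then*

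$$\det(S+XM')=\gamma\det(S+XM).$$

*If $\gamma\neq0$, the solution of (3) for $M'$ is $(\Delta\mathbf x,\Delta\mathbf s)/\gamma$.*

**Proof:** We have $S+XM'=S+XM+\mathbf x\mathbf c^T$. The first claim is the determinant formula for a rank-one update. The second follows from $(S+XM')\Delta\mathbf x=\gamma\mathbf x$ and $\Delta\mathbf s=-\mathbf s\Delta\mathbf x/\mathbf x$. ∎

**Definition 4** A *slab of half-width $\eta$* is a set $\{\mathbf b:|\mathbf v^T\mathbf b-c|\le\eta\}$ with $\|\mathbf v\|_\infty=1$.

If the $b_j$ are independent with densities at most $\phi$, then

$$\Pr(\mathbf b\text{ lies in a given slab of half-width }\eta)\le2\phi\eta. \tag{4}$$

To see this, condition on all coordinates except one with $|v_j|=1$.

**Lemma 5** *Let $\theta_k(\mathbf b)=c_k+\mathbf b^T\mathbf d^k$ for $k=1,\dots,N$, and let $\ell=\sum_k\|\mathbf d^k\|_1>0$. The vectors $\mathbf b$ for which all $\theta_k(\mathbf b)\ge0$ and $\sum_k\theta_k(\mathbf b)\le T$ lie in a slab of half-width $nT/\ell$.*

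**Proof:** Choose $j$ with $\sum_k|d^k_j|\ge\ell/n$, and signs $\xi_k=\pm1$ with $\xi_kd^k_j=|d^k_j|$. Then $\mathbf v=\sum_k\xi_k\mathbf d^k$ has $\|\mathbf v\|_\infty\ge\ell/n$. For the vectors in question,

$$\Big|\mathbf v^T\mathbf b+\sum_k\xi_kc_k\Big|=\Big|\sum_k\xi_k\theta_k(\mathbf b)\Big|\le T.$$

Divide by $\|\mathbf v\|_\infty$. ∎

## 3. Previous results

We recall three bounds for comparison; our proofs do not use them.

* From a suitably centered feasible point, the predictor-corrector algorithm of [7] takes $O((1+\hat\kappa)n\log((\mathbf x^0)^T\mathbf s^0/\varepsilon))$ iterations, where $\hat\kappa\le\tilde\kappa$ is the largest estimate of the handicap that it uses.
* For handicap $\kappa$, the method of [10] reduces the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations.
* The method of [4] is polynomial in the input size and in the infimum of the handicap of $DM$ over positive diagonal $D$.

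We do use the standard description of Lemke's path [9], [2, Section 4.4]. For $M$ as in (2), let

$$\mathcal Z=\{(\mathbf x,\mathbf s)\ge\mathbf 0:\ \mathbf x\mathbf s=\mathbf 0,\ \ \mathbf s=M\mathbf x+\mathbf q+t\mathbf e\text{ for some }t\in\mathbb R\}.$$

This set does not depend on $\mathbf b$. Only the parameter does:

$$t=\bar t-\mathbf b^T\mathbf x,\qquad\text{where }\ \mathbf s=\bar M\mathbf x+\mathbf q+\bar t\mathbf e. \tag{5}$$

The *edge* $\mathcal E_{\mathcal B}$ consists of the points of $\mathcal Z$ with $s_i=0$ for $i\in\mathcal B$ and $x_i=0$ for $i\notin\mathcal B$. We use two genericity conditions.

**(G1)** The vector $\mathbf q$ lies in no proper subspace spanned by $\mathbf e$ together with columns of $I$ and $\bar M$.

Under (G1), the equations of a nonempty edge have rank $n$ and define a line. At a point with $x_i=s_i=0$, the columns of the positive variables and $\mathbf e$ form a basis. Thus $i$ is unique, and the point is an endpoint of exactly two edges. On one of them $x_i$ grows from zero, and on the other $s_i$ does.

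The edge $\mathcal E_\emptyset$ is the ray $\mathbf x=\mathbf 0$, $t\ge t_0:=\max_i(-q_i)$. *Lemke's path* comes down this ray and continues from edge to edge. It does not depend on $\mathbf b$.

**(G2)** The parameter $t$ is not constant along any of these lines.

If $\mathcal B\ne\emptyset$, the direction of the line has $\Delta\mathbf x\ne\mathbf 0$. Otherwise $\Delta\mathbf s$ would be a multiple of $\mathbf e$ with a zero coordinate, and the direction would vanish. There are finitely many such directions, and they depend only on $\bar M$. So by (5), (G2) holds for almost every $\mathbf b$, simultaneously for all $\mathbf q$ satisfying (G1).

**Lemma 6** *Assume (G1) and (G2). If $t$ decreases along an edge of Lemke's path and increases along the next, then these edges give a certificate of non-sufficiency.*

**Proof:** Near the common endpoint, take a point $(\mathbf x,\mathbf s)$ inside one edge and a point $(\mathbf x',\mathbf s')$ inside the other, with the same $t$. For $\mathbf y=\mathbf x-\mathbf x'$ we get $\mathbf y(M\mathbf y)=-\mathbf x\mathbf s'-\mathbf x'\mathbf s\le\mathbf 0$. The coordinate belonging to the common endpoint is negative. ∎

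The procedure $\mathrm{Lemke}(\mathbf q,N)$ follows the path until one of three things happens:

* it reaches $t=0$ and returns a solution;
* it meets an edge on which $t$ increases and returns the certificate of Lemma 6;
* it completes $N$ edges after the ray, in which case it *stalls*.

This takes $O(n^2N)$ operations. The parameter $t$ decreases strictly on the traversed part, so we can write its points as $(\mathbf x(t),\mathbf s(t))$.

## 4. Algorithms in EP form

### 4.1. An affine scaling IPM

The first algorithm starts with a small complementarity gap and removes the infeasibility. It takes no centering steps, so Lemma 3 applies to every step.

**Algorithm 1 – Affine scaling algorithm**

```
Input:
  M and q with entries in [-1,1];
  parameters ε, η in (0,1];
begin
  K := ⌈16 n^(3/2) / (η √ε)⌉;
  x := (ε/(5n)) e;  t := 3 - (Mx)_1;  s := Mx + q + t e;
  for k = 1, ..., 2K² do
    if det(S + XM) ≤ 0 then
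      return a negative principal minor;          % see Lemma 2
    calculate (Δx, Δs) from (3);
    θ := min{ t, 1/(2K ‖Δx/x‖_∞) };
    x := x + θΔx;  s := s + θΔs;  t := t - θ;
    if t = 0 then return (x, s);                  % see Lemma 7
  end
  return undecided;
end.
```

**Lemma 7** *All iterates satisfy $\mathbf x,\mathbf s>\mathbf 0$, $\mathbf s=M\mathbf x+\mathbf q+t\mathbf e$, and*

$$0\le t\le3.2,\qquad \mathbf x^T\mathbf s\le\varepsilon,\qquad x_is_i\ge0.16\,\varepsilon/n\quad(1\le i\le n).$$

**Proof:** At the start $|(M\mathbf x)_i|\le0.2$, so $2.8\le t\le3.2$ and $1.6\le s_i\le4.4$. Hence $\mathbf x^T\mathbf s\le0.88\,\varepsilon$ and $x_is_i\ge0.32\,\varepsilon/n$.

The linear equation is preserved by (3). Put $\mathbf u=\theta\Delta\mathbf x/\mathbf x$, so that $\|\mathbf u\|_\infty\le1/(2K)$. A step multiplies $x_i$ by $1+u_i$ and $s_i$ by $1-u_i$. Thus positivity is preserved and no product grows. Over the whole run, each product is multiplied by at least $(1-1/(4K^2))^{2K^2}\ge1/2$. ∎

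**Lemma 8** *Suppose that the run is undecided. Let $\theta_k$ be the step length and $\mathbf d^k$ the change of $\mathbf x$ in iteration $k$. Then*

$$\sum_k\theta_k\le3.2\qquad\text{and}\qquad \ell:=\sum_k\|\mathbf d^k\|_1\ge3.2\,n/\eta .$$

**Proof:** The first bound follows from Lemma 7. In an undecided run, each step has an index $i$ with $|u_i|=1/(2K)$. For this index, the absolute changes of $x_i$ and $s_i$ add up to

$$\frac{x_i+s_i}{2K}\ge\frac{\sqrt{x_is_i}}{K}\ge\frac{0.4}{K}\sqrt{\varepsilon/n}.$$

The change of $\mathbf s$ is $M\mathbf d^k-\theta_k\mathbf e$, so the same sum is at most $2\|\mathbf d^k\|_1+\theta_k$. Summing over the $2K^2$ steps gives

$$2\ell+3.2\ge0.8K\sqrt{\varepsilon/n}\ge12.8\,n/\eta.$$

Since $n/\eta\ge1$, the claim follows. ∎

We can now state the first complexity result.

**Theorem 9** *Let $\bar M\in\mathbb R^{n\times n}$, $\mathbf q\in[-1,1]^n$ and $\varepsilon,\eta\in(0,1]$. For every matrix $M$ of the family (2), Algorithm 1 stops within $O(n^3/(\varepsilon\eta^2))$ iterations with one of the following outcomes:*

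1. *an $\varepsilon$-solution of (1);*
2. *a negative principal minor of $M$;*
3. *the answer "undecided", in which case the run provides a negative principal minor of one of the matrices $M\pm\eta\,\mathbf e\mathbf e_j^T$.*

*All vectors $\mathbf b$ that lead to outcome 3 lie in one slab of half-width $\eta$.*

**Proof:** The iteration bound is built into the algorithm. Outcomes 1 and 2 are correct by Lemmas 7 and 2.

In an undecided run, Lemma 8 gives an iteration with $\|\Delta\mathbf x\|_1=\|\mathbf d^k\|_1/\theta_k\ge n/\eta$. Hence $|\Delta x_j|\ge1/\eta$ for some $j$. For $\mathbf c=-\eta\operatorname{sign}(\Delta x_j)\mathbf e_j$, Lemma 3 gives $\det(S+X(M+\mathbf e\mathbf c^T))\le0$, and Lemma 2 yields the minor.

We claim that *all undecided runs in the family have the same iterates $(\mathbf x,\mathbf s)$*. The initial $\mathbf x$ is the same. So is the initial $\mathbf s$, because

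$$s_i=(M\mathbf x)_i-(M\mathbf x)_1+q_i+3$$

does not depend on $\mathbf b$. Suppose that two undecided runs agree at the start of an iteration. Both determinants are positive, so by Lemma 3 their Newton directions differ by a positive factor. Both runs normalize the step to $\|\mathbf u\|_\infty=1/(2K)$, since otherwise they would reach $t=0$. Hence the next iterates agree, and the claim follows by induction.

Thus the vectors $\mathbf d^k$ are common to all undecided runs. By the identity (5), their step lengths are $\theta_k=c_k+\mathbf b^T\mathbf d^k$ with constants $c_k$ independent of $\mathbf b$. By Lemma 8, we may apply Lemma 5 with $T=3.2$ and $\ell\ge3.2\,n/\eta$. This gives the slab. ∎

**Corollary 10** *Let the $b_j$ be independent with densities at most $\phi$, and let (2) hold almost surely. For every fixed $\mathbf q\in[-1,1]^n$ and $\varepsilon,p\in(0,1]$, outcome 1 or 2 is reached within $O(n^3\phi^2/(\varepsilon p^2))$ iterations with probability at least $1-p$.*

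**Proof:** By (2), each $b_j$ lies in an interval of length at most 2, so $\phi\ge1/2$. Take $\eta=p/(2\phi)\le1$ and use (4). ∎

A finite list of perturbations can replace the random vector.

**Corollary 11** *For all $n$ and $m\ge4n$ there are vectors $\boldsymbol\beta^1,\dots,\boldsymbol\beta^m\in[-1,1]^n$ with the following property. Let $\bar M$ be any matrix with entries in $[-1/2,1/2]$, and let $\mathbf q\in[-1,1]^n$, $\varepsilon\in(0,1]$ and $\lambda\in(0,1/2]$. Then all but at most $4n-1$ of the matrices $\bar M+\lambda\mathbf e(\boldsymbol\beta^k)^T$ reach outcome 1 or 2, within $O(n^5m^4/(\varepsilon\lambda^2))$ iterations each.*

**Proof:** Take the vectors of Lemma 15 in the Appendix, and apply Theorem 9 with $\eta=\lambda/(40nm^2)$. ∎

### 4.2. A pivot algorithm for exact solutions

In this subsection the data are distributed as follows.

**(R)** The matrix $M$ satisfies (2) almost surely, and the $b_j$ are independent with densities at most $\phi$. Moreover, $\mathbf q=\bar{\mathbf q}+\sigma\mathbf g$, where $\bar{\mathbf q}\in[-1,1]^n$, $0<\sigma\le1$, and $\mathbf g$ is a standard Gaussian vector independent of $\mathbf b$.

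Lemma 5 controls the length of the traversed part of Lemke's path. It does not control the number of edges, which may be very short. Near a short edge, however, two complementary pairs nearly vanish. If this happens at the same $t$ for two suitably shifted right-hand sides, the two points give a certificate. The algorithm searches for such a pair.

For an integer $R\ge2$, put

$$\rho=R^{-6},\qquad h=R^{-7},\qquad N=R^7,\qquad \mathcal T=\{h,2h,\dots,R\}.$$

Let $\mathcal W$ be the set of nonzero $\mathbf w\in5\rho\,\mathbb Z^n\cap[-1,1]^n$ with at most two nonzero coordinates.

**Algorithm 2 – Pivot algorithm with shifted right-hand sides**

```
Input:
  M and q;
  an integer R ≥ 2;
begin
  run Lemke(q, N), obtaining (x(t), s(t));
  if it does not stall then return its output;
  for w in W do
    run Lemke(q + (M+I)w, N), obtaining (x'(t), s'(t));
    for τ in T at which both runs are defined do
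      y := x'(τ) - x(τ) + w;                 % My = s'(τ) - s(τ) - w
      if y(My) ≤ 0 and y(My) ≠ 0 then return y;
    end
  end
  return undecided;
end.
```

Under (R), conditions (G1) and (G2) hold almost surely for all the runs, and we ignore the exceptional null set. Since $|\mathcal W|\le n^2R^{12}$ and $|\mathcal T|=R^8$, the algorithm takes $O(n^4R^{20})$ operations.

For fixed $M$, indices $i<j$ and $\tau\in\mathcal T$, let $\mathcal F_{ij\tau}$ be the set of those $\mathbf q$ for which Algorithm 2 is undecided, its first run is defined at $\tau$, and

$$x_i(\tau),\ s_i(\tau),\ x_j(\tau),\ s_j(\tau)\le4\rho. \tag{6}$$

**Lemma 12** *Under (R), the probability that Algorithm 2 is undecided while $\mathbf q$ belongs to no $\mathcal F_{ij\tau}$ is at most*

$$\big(4\sqrt n+4n^{3/2}\phi+2n\phi\big)/R.$$

**Proof:** We have $\mathbb E\|\mathbf q\|_\infty\le1+\sqrt n\le2\sqrt n$. By Markov's inequality, $t_0>R/2$ has probability at most $4\sqrt n/R$.

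Now fix $\mathbf q$ with $t_0\le R/2$. This fixes Lemke's path, while $\mathbf b$ remains random. We may assume that $t_0>0$ and that the ray is followed by at least $N$ bounded edges, since otherwise the first run cannot stall. Let $\mathbf d^1,\dots,\mathbf d^N$ be the changes of $\mathbf x$ along these edges, and let $\ell=\sum_k\|\mathbf d^k\|_1$.

*Case $\ell>R$.* If the run stalls, the decreases of $t$ along the edges are positive and sum to at most $t_0$. By (5), Lemma 5 and (4), this has probability at most $2\phi nt_0/R$. Averaging over $\mathbf q$ gives at most $4n^{3/2}\phi/R$.

*Case $\ell\le R$.* Some edge has $\|\mathbf d^k\|_1\le R/N=\rho$. Let the first such edge run from $P$ to $Q$. A pair $(x_i,s_i)$ vanishes at $P$, and a pair $(x_j,s_j)$ vanishes at $Q$. Here $i\ne j$, because $x_i$ or $s_i$ grows along the edge.

Let $P'$ be the last point of the path before $P$ with $\|\mathbf x(P')-\mathbf x(P)\|_1=\rho$, if there is one. The points $P,Q,P'$ do not depend on $\mathbf b$. If $P'$ exists, then by (5) the event

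$$|t(P')-t(P)|\le h \tag{7}$$

confines $\mathbf b$ to a slab of half-width $nh/\rho=n/R$. So (7) has probability at most $2n\phi/R$.

Suppose that the algorithm is undecided, and that either $P'$ does not exist or (7) fails. Let $\tau$ be the least multiple of $h$ with $\tau\ge t(P)$. Since $0<t(P)\le R/2$, we have $\tau\in\mathcal T$. The point with parameter $\tau$ comes no later than $P$, and it comes after $P'$ if $P'$ exists. Hence

$$\|\mathbf x(\tau)-\mathbf x(P)\|_1\le\rho,\qquad\|\mathbf s(\tau)-\mathbf s(P)\|_\infty\le\rho+h\le2\rho.$$

On the edge $PQ$, some coordinate of $\mathbf s$ is identically zero. Therefore $|t(P)-t(Q)|\le\|M\mathbf d^k\|_\infty\le\rho$, and so $\|\mathbf s(P)-\mathbf s(Q)\|_\infty\le2\rho$. Together these estimates give (6), so $\mathbf q$ lies in one of the sets $\mathcal F_{ij\tau}$. ∎

**Lemma 13** *For fixed $M$, $i<j$ and $\tau\in\mathcal T$,*

$$\Pr(\mathbf q\in\mathcal F_{ij\tau})\le402\,n^{3/4}\sigma^{-3/2}R^{-9}.$$

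**Proof:** Write $\mathcal F=\mathcal F_{ij\tau}$, and let $\mathbf w\in\mathcal W$ be supported in $\{i,j\}$. We first show that $\mathbf q$ and $\mathbf q'=\mathbf q+(M+I)\mathbf w$ cannot both lie in $\mathcal F$.

Suppose they do, and let $(\mathbf x,\mathbf s)$ and $(\mathbf x',\mathbf s')$ be the points of their first runs at $\tau$. On input $\mathbf q$, the algorithm tests $\mathbf y=\mathbf x'-\mathbf x+\mathbf w$, for which $M\mathbf y=\mathbf s'-\mathbf s-\mathbf w$.

* If $w_k=0$, then $y_k(M\mathbf y)_k=-x_k's_k-x_ks_k'\le0$.
* If $w_k\ne0$, then $|w_k|\ge5\rho$, while $|x_k'-x_k|$ and $|s_k'-s_k|$ are at most $4\rho$ by (6). Thus $y_k$ has the sign of $w_k$, and $(M\mathbf y)_k$ has the opposite sign.

So $\mathbf y$ is a certificate. This contradicts the assumption that the algorithm is undecided on $\mathbf q$.

Let $J=\lceil\sigma/(20\sqrt n\rho)\rceil$, and consider the $J^2$ vectors

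$$\mathbf v=5\rho(M+I)(k\mathbf e_i+l\mathbf e_j),\qquad 0\le k,l<J.$$

Since $5\rho(J-1)\le1$, the first part shows that the translates $\mathcal F-\mathbf v$ are pairwise disjoint. Let $\mu$ be the distribution of $\mathbf q$. Then $\mu(\mathcal F-\mathbf v)\le J^{-2}$ for one of these vectors. The columns of $M+I$ have Euclidean norm at most $2\sqrt n$, so $\|\mathbf v\|_2\le20\sqrt n\rho(J-1)\le\sigma$.

Let $\nu$ be the distribution of $\mathbf q+\mathbf v$, so that $\nu(\mathcal F)\le J^{-2}$. For these two Gaussian distributions,

$$\int(d\mu/d\nu)^4\,d\nu=\exp(6\|\mathbf v\|_2^2/\sigma^2)\le e^6.$$

Hölder's inequality now gives

$$\mu(\mathcal F)\le e^{3/2}\nu(\mathcal F)^{3/4}\le e^{3/2}\big(20\sqrt n\rho/\sigma\big)^{3/2}\le402\,n^{3/4}\sigma^{-3/2}R^{-9}.\qquad∎$$

The two lemmas give the second complexity result.

**Theorem 14** *Under (R), Algorithm 2 uses $O(n^4R^{20})$ arithmetic operations. It returns an exact solution of (1) or a certificate that $M$ is not sufficient with probability at least*

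$$1-\frac{205\,n^3(\phi+\sigma^{-3/2})}{R}.$$

*Consequently, if it is run for $R=2,4,8,\dots$ until it decides, then for every $p\in(0,1)$ it stops with probability at least $1-p$ within a number of operations polynomial in $n,\phi,1/\sigma$ and $1/p$.*

**Proof:** Every returned solution or certificate is correct, by construction and Lemma 6. There are at most $n^2R^8/2$ sets $\mathcal F_{ij\tau}$. Conditionally on $\mathbf b$, Lemma 13 bounds the probability of their union by $201\,n^{11/4}\sigma^{-3/2}/R$. Adding the bound of Lemma 12 proves the first statement. For the second, take the least power of two with $R\ge205\,n^3(\phi+\sigma^{-3/2})/p$. ∎

## 5. Summary

For most members of every bounded family $\bar M+\mathbf e\mathbf b^T$, the bound $\tilde\kappa$ can be removed from both the running time and the certificate in the EP theorem of [7].

For $\varepsilon$-solutions, in time polynomial in $1/\varepsilon$, the exceptions lie in one thin slab, whatever the right-hand side in $[-1,1]^n$. For exact solutions we also perturb the right-hand side, so $2n$ of the $n^2+n$ degrees of freedom are random. Both algorithms are deterministic. When $M$ is sufficient no certificate exists, so every decided run solves the problem. The exponents in Theorem 14 are large, and we have not optimized them.

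## 6. Appendix

**Lemma 15** *Let $m\ge4n$ and $\eta=1/(40nm^2)$. There are $m$ points in $[-1,1]^n$ such that no slab of half-width $\eta$ contains $4n$ of them.*

**Proof:** We use a standard net argument. Choose the points independently and uniformly. A slab that meets the cube has $|c|\le n+1$. Round the coordinates of its $\mathbf v$ to the nearest multiples of $\eta/n$, and round $c$ to the nearest multiple of $\eta$. This preserves $\|\mathbf v\|_\infty=1$.

Within the cube, the original slab is contained in the rounded slab of half-width $2\eta$. By (4), the latter contains a given random point with probability at most $2\eta$. There are at most $(5n/\eta)^{n+1}\le(5n/\eta)^{2n}$ rounded slabs. The probability that one of them contains $4n$ points is therefore at most

$$(5n/\eta)^{2n}(2m\eta)^{4n}=(20nm^2\eta)^{2n}=4^{-n}<1.\qquad∎$$

The next example shows that our results do not follow from bounds on the handicap. It uses matrices of the kind arising from discounted games [6], together with the $n$-step property of [13].

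**Proposition 16** *Let $n=6r+1$ with $r\ge1$, and let $\delta=2^{-L}$ with an integer $L\ge3$. There is a matrix $\bar M$ with rational entries of $O(L)$ bits such that, for every $\mathbf b\in[0,1/2]^n$, the matrix $M=\bar M+\mathbf e\mathbf b^T$ has the following properties:*

* *it satisfies (2) and is a $\mathcal P$-matrix;*
* *if $DM\in\mathcal P_*(\kappa)$ for a positive diagonal $D$, then $1+4\kappa\ge1/(4\delta)$.*

**Proof:** Let $C$ be the cyclic shift matrix of order 6. Put $U=I-(1-\delta)C$, $V=U^T$ and $A=V^{-1}U$. Since $U$ and $V$ commute, $A$ is orthogonal, and so its entries lie in $[-1,1]$.

For an index set $\mathcal B$, let $W$ have the columns of $U$ in $\mathcal B$ and those of $V$ elsewhere. Then $W=I-(1-\delta)T$ with $T$ column stochastic. Hence $\det W>0$ and $W^{-1}\ge0$. The matrix $V^{-1}W$ has the columns of $A$ in $\mathcal B$ and those of $I$ elsewhere. It follows that

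$$\det A_{\mathcal B}=\frac{\det W}{\det V}>0,\qquad A_{\mathcal B}^{-1}\mathbf e=(W^{-1}V\mathbf e)_{\mathcal B}=\delta\,(W^{-1}\mathbf e)_{\mathcal B}\ge\mathbf 0. \tag{8}$$

Let $A'$ be the direct sum of $r$ copies of $A$, and put

$$\bar M=\frac12\begin{pmatrix}1&\mathbf 0^T\\ \mathbf e&A'\end{pmatrix}.$$

Then (2) holds and $\bar M$ is a $\mathcal P$-matrix. Also $\bar M_{\mathcal B}^{-1}\mathbf e\ge\mathbf 0$ for every $\mathcal B$. Indeed, this vector is $2\mathbf e_1$ if $1\in\mathcal B$, and otherwise (8) applies. Hence

$$\det M_{\mathcal B}=\det\bar M_{\mathcal B}\,\big(1+\mathbf b_{\mathcal B}^T\bar M_{\mathcal B}^{-1}\mathbf e\big)>0.$$

Given $\mathbf y\in\mathbb R^{6r}$, choose $\mathbf x=(x_1,\mathbf y)$ with $x_1/2+\mathbf b^T\mathbf x=0$. This is possible because $b_1\ge0$. Then $\mathbf x(M\mathbf x)=(0,\mathbf y(A'\mathbf y)/2)$.

Let $\mathbf y$ equal $V\mathbf z$ on the first block and zero elsewhere, where $\mathbf z=(0,1,2,2,1,0)^T$. On this block,

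$$\mathbf y(A\mathbf y)=(V\mathbf z)(U\mathbf z)=(0,-a,a',a',-a,0)^T,\qquad a=1-2\delta,\quad a'=2\delta(1+\delta).$$

Shifting $\mathbf z$ cyclically shifts these products. Sum the inequalities of Definition 1 for $DM$ over the six shifts. Every diagonal entry of $D$ in the block receives the same coefficient, so $(1+4\kappa)a'\ge a$. Finally, $a/a'\ge1/(4\delta)$ for $\delta\le1/5$. ∎
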